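\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{\textbf{Helical Symmetry Detection in Cryo-EM:\\ Identifiability, Moment Order, and the Cost of Small Tilt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Helical reconstruction in cryo-EM needs the twist, rise, and rotational order of the filament, and wrong values can fit the data well. We determine when these parameters can be inferred from noisy, unaligned segments. The model is a rigid filament whose axis direction in the image is known. It is seen at a uniformly distributed position along the helix, with unknown out-of-plane tilt, polarity, and lateral shift.

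For irrational twist, we classify the pairs of helical groups that untilted images can confuse, and show that any nonzero tilt removes every ambiguity except the hand. If the unknown tilt distribution has a smooth density that is positive at zero, the second moment already determines the group up to hand. This needs no bandlimit and holds outside one explicit family, for which the order is exactly four. Under the same assumptions, three moments determine a generic filament.

We also find the minimax sample complexity for filaments with finitely many well-separated, sufficiently strong layer lines, under arbitrary tilt distributions of small size $\eps$. At noise level $\sigma\ge1$, the unsigned Bessel orders cost $\Theta(\sigma^4\eps^{-4})$ segments up to a common factor, and $\Theta(\sigma^4\eps^{-8})$ segments if that factor, the rotational order, is included.
\end{abstract}

\section{Introduction}

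Actin, microtubules, amyloid fibrils, and many viruses are helical. Their structures are computed by cutting micrographs into segments and averaging under an assumed helical symmetry~\cite{egelman2000,he2017}. Finding that symmetry is a notoriously unreliable step, because refinement can converge to a plausible map from wrong parameters. Egelman~\cite{egelman2014} analyses a filament that was published once with threefold rotational symmetry and once with none.

Sharon and Xu~\cite{sharonxu} proposed to infer symmetry from low-order moments of unaligned data. In one-dimensional multi-reference alignment (MRA), they detect cyclic symmetry from the zeros of the power spectrum, and they find the generic and worst-case moment orders for reflections. They leave the passage to tomographic projections open, with point groups in mind. We carry out their program for helical groups. As in cyclic MRA, the group is abelian and the symmetry is a support condition in Fourier space. The new difficulty is that a frequency has two coordinates, a height $Z$ and a Bessel order $\ell$, and a projection displays only the height. Recovering $\ell$ is the \emph{helical indexing problem}.

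The Fourier theory of helices is due to Cochran, Crick, and Vand~\cite{ccv} and to Klug, Crick, and Wyckoff~\cite{kcw}. DeRosier and Klug~\cite{dk} reconstructed a filament from one view, given its indexing. In practice, $|\ell|$ is estimated from peak positions and an approximate radius, and its parity from the phases on the two sides of the meridian~\cite{diaz}. Out-of-plane tilt changes these phases by an amount proportional to $\ell$. This classical formula~\cite{dm,whak} is used to correct the tilt of individual filaments and to find their hand. It is also the starting point of our positive results. More recently, Shapira and Shkolnisky~\cite{shrec} developed an \emph{ab initio} method based on a spectral embedding of the segments. The method of moments has been studied extensively for single particles~\cite{kam,sharon2020,bandeira2023,balanov}. We know of no earlier theorem on the moment order or sample complexity of helical indexing.

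Our first result is that \textbf{tilt decides identifiability} when the twist is irrational. Without tilt, two helical groups can produce identical data exactly when their parameters are related by an integer M\"obius transformation with a parity condition (Theorem~\ref{thm:untilted}). With any nonzero tilt, the law of the data determines the filament up to congruence (Theorem~\ref{thm:anytilt}).

At low signal-to-noise ratio the tilt of an individual segment cannot be estimated, and averaging over tilts smears the layer lines into one another. Without a bandlimit, their heights can even be dense. Our second result shows that \textbf{the second moment still separates and indexes every layer line}, provided that the unknown tilt density is smooth and positive at zero (Theorem~\ref{thm:moments}). Each smeared line begins with an inverse square-root singularity, and its Bessel order is encoded in the next term of that singularity.

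Our third result gives the \textbf{cost of small tilt} at finite resolution (Theorem~\ref{thm:minimax}). There are two rates. To first order, the data see only the product of Bessel order and tilt, so a lower rotational order with more tilt imitates a higher one with less. Halving the tilt multiplies the number of segments needed for the rotational order by a factor of order $2^8$.

The \textbf{main contributions}, summarized in Table~\ref{tab}, are:
\begin{itemize}
\item \emph{Classification of ambiguities.} We list all confusable pairs of groups with irrational twist, and show that power spectra cannot separate the corresponding filaments even with tilt.
\item \emph{Sharp moment orders.} For irrational twist and the tilt densities above, the order is two for the helical group, four on an explicit exceptional family, and three for a generic structure.
\item \emph{Minimax rates.} At finite resolution we prove matching upper and lower bounds in the noise level, the tilt size, and the error probability, with no assumption on the shape of the tilt distribution.
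\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}lXXl@{}}
\toprule
Tilt distribution & Filaments & Target & Answer\\
\midrule
zero & irrational twist & group & not identifiable\\
any other & irrational twist & group and structure & identifiable\\
regular & irrational twist, not crossed & group & moment order $2$\\
regular & irrational twist, crossed & group & moment order $4$\\
regular & generic & structure & moment order $3$\\
any of small size $\eps$ & finite resolution & orders $|\ell|$ up to a factor & $N\asymp\sigma^4\eps^{-4}$\\
any of small size $\eps$ & finite resolution & orders $|\ell|$ & $N\asymp\sigma^4\eps^{-8}$\\
\bottomrule
\end{tabularx}
\caption{Groups and structures are determined up to hand. ``Regular'', ``crossed'', and ``generic'' are defined in Section~\ref{sec:order}, and the finite-resolution class in Section~\ref{sec:minimax}.}
\label{tab}
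\end{table}

\paragraph{Organization.} Section~\ref{sec:model} defines the model and Section~\ref{sec:fourier} computes its moments. Sections~\ref{sec:ident}--\ref{sec:minimax} treat identifiability, moment order, and sample complexity. Section~\ref{sec:outlook} discusses the limits of the results. The longer proofs are in the appendices.

\paragraph{Notations.} A prime always marks a second filament or model, never a derivative. For a complex number $z$, put $z^{(1)}=z$ and $z^{(-1)}=\bar z$. We write $\delta_v$ for the unit mass at $v$, and $\|g\|^2=\int|g(r)|^2r\,dr$ for radial functions. Positive constants $c,C$ may change from line to line.

\section{Problem formulation}\label{sec:model}

\subsection{Filaments and helical groups}

Write $(x_1,x_2,z)=(r\cos\theta,r\sin\theta,z)$. The screw motions $(\theta,z)\mapsto(\theta+\alpha,z+s)$ form the group $\mathbb G=(\R/2\pi\Z)\times\R$. Its characters are $\chi_a(\alpha,s)=e^{i(\ell_a\alpha+Z_as)}$ for $a=(\ell_a,Z_a)\in\Z\times\R$. We call $\ell_a$ the \emph{Bessel order} and $Z_a$ the \emph{height} of $a$.

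\begin{definition}[Filament]
A filament is a real function
\[
V(r,\theta,z)=\sum_{a\in S}g_a(r)\,e^{i(\ell_a\theta+Z_az)},
\]
where the \emph{spectrum} $S\ni0$ generates a discrete subgroup $\Lambda\subset\Z\times\R$ of rank two. Each $g_a$ is nonzero and supported in $[0,1]$, the mass $\int g_0\,r\,dr$ is nonzero, and $\sum_ae^{c|Z_a|}\|g_a\|<\infty$ for some $c>0$. The spectrum is \emph{full} if $S=\Lambda$.
\end{definition}

The \emph{helical group} $\Gamma$ of $V$ consists of the screw motions that fix $V$. It is the annihilator of $\Lambda$. It is generated by a rotation through $2\pi/n$ and a screw motion $(\phi,h)$ with $h>0$. Here $n$ is the \emph{rotational order}, $\phi$ the \emph{twist}, and $h$ the \emph{rise}. With $\omega=n\phi/2\pi$,
\begin{equation}\label{eq:lattice}
\Lambda=\Big\{\Big(nj,\ \frac{2\pi}{h}(m-j\omega)\Big):\ j,m\in\Z\Big\}.
\end{equation}
The twist is \emph{irrational} if $\omega\notin\mathbb Q$. Equivalently, the heights form a group $\mathcal Z\subset\R$ of rank two. In that case each height belongs to one point of $\Lambda$, and the Bessel order is a homomorphism $\ell:\mathcal Z\to\Z$.

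A mirror image of $V$ has the lattice $\bar\Lambda=\{(-\ell,Z):(\ell,Z)\in\Lambda\}$. Two groups agree \emph{up to hand} if $\Lambda'\in\{\Lambda,\bar\Lambda\}$. Two filaments are \emph{congruent} if they differ by an isometry of $\R^3$ that preserves the axis, reflections included.

\subsection{The observation model}

Move $V$ by $(\alpha,s)$ and project it with out-of-plane tilt $\tau$:
\[
I(x,y)=\int_\R V_{\alpha,s}\big(x,\ y\sin\tau+\xi\cos\tau,\ y\cos\tau-\xi\sin\tau\big)\,d\xi ,
\]
where $V_{\alpha,s}(r,\theta,z)=V(r,\theta+\alpha,z+s)$. A \emph{segment} is $X(x,y)=I(p(x-x_0),py)$, restricted to the window $\cW=(-2,2)\times(-y_0,y_0)$. Here $p=\pm1$ is the polarity, $x_0$ is a lateral shift, and $y_0>0$ is fixed. We observe
\begin{equation}\label{eq:model}
Y_j=X_j+\sigma W_j,\qquad j=1,\dots,N,
\end{equation}
with i.i.d.\ segments $X_j$, independent Gaussian white noises $W_j$ on $\cW$, and known $\sigma$.

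A \emph{pose law} is a distribution of the latent variables with the following properties. The three blocks $(\alpha,s)$, $(\tau,p)$, and $x_0$ are independent. The screw motion $(\alpha,s)$ is uniform on the torus $\mathbb G/\Gamma$. The tilt is bounded away from $\pm\pi/2$, and $|x_0|\le\frac12$. The laws of $(\tau,p)$ and $x_0$ are otherwise \textbf{arbitrary and unknown}. For irrational twist, Kronecker's theorem shows that uniformity on the torus arises from cutting segments at uniform positions along a long filament, whatever its azimuth.

A mirror image seen at tilt $-\tau$ gives the same segments as $V$ at tilt $\tau$. The \emph{helical symmetry detection problem} is therefore to determine $\Gamma$ up to hand from~\eqref{eq:model}.

\section{Moments and their Fourier representations}\label{sec:fourier}

Let $F_a(u,w)$ be the planar Fourier transform of $g_a(r)e^{i\ell_a\theta}$, and call $G_a(u)=F_a(u,0)$ the \emph{profile} of $a$. The function $F_a$ is entire, and all its derivatives are bounded on $\R^2$ by $C\|g_a\|$. With $\ell=\ell_a$,
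\begin{equation}\label{eq:polar}
F_a(R\cos\Phi,R\sin\Phi)=G_a(R)e^{i\ell\Phi},\qquad F_a(u,w)=(u+i\operatorname{sgn}(\ell)w)^{|\ell|}H_a(u^2+w^2),
\end{equation}
where $H_a$ is entire. That $V$ is real means $F_{-a}(u,w)=\overline{F_a(-u,-w)}$. We use the Paley--Wiener theorem for Hankel transforms.

\begin{lemma}[\cite{griffith}]\label{lem:PW}
A function $G$ is the profile, at Bessel order $\ell$, of a square-integrable $g$ supported in $[0,r_0]$ if and only if $G$ is entire of exponential type at most $r_0$, has parity $(-1)^\ell$, vanishes at $0$ to order at least $|\ell|$, and has $\int_0^\infty|G|^2u\,du<\infty$. This integral equals $4\pi^2\|g\|^2$.
\end{lemma}

Let $\widetilde X(u,y)=\int X(x,y)e^{-iux}dx$ and $M_r=\E X^{\otimes r}$. Put
\[
v_a=Z_a\sec\tau,\qquad w_a=Z_a\tan\tau=v_a\sin\tau,\qquad \psi(u)=\E e^{-iux_0}.
\]

\begin{proposition}\label{prop:moments}
Every segment satisfies
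\begin{equation}\label{eq:segment}
\widetilde X(u,y)=e^{-iux_0}\sec\tau\sum_{a\in S}\big[\chi_a(\alpha,s)F_a(u,w_a)\big]^{(p)}e^{iv_ay}.
\end{equation}
The moment $M_r$ determines, and is determined by, the following complex measures on $\R^r$, for $\mathbf u\in\R^r$:
\begin{equation}\label{eq:measure}
\mathcal M_r(\mathbf u)=\psi\Big(\sum_iu_i\Big)\ \E\Big[\sec^r\tau\sum_{a_1+\dots+a_r=0}\Big[\prod_iF_{a_i}(u_i,w_{a_i})\Big]^{(p)}\delta_{(v_{a_1},\dots,v_{a_r})}\Big].
\end{equation}
\end{proposition}

\begin{proof}
Use $x_2$ as the variable of integration in $I$. Then $d\xi=\sec\tau\,dx_2$ and $z=y\sec\tau-x_2\tan\tau$, which gives~\eqref{eq:segment} for $p=1$. For $p=-1$, replace $a$ by $-a$ and use that $V$ is real. By orthogonality of characters, $\E\prod_i\widetilde X(u_i,y_i)$ is the Fourier transform of~\eqref{eq:measure}. The exponential decay of $\|g_a\|$ makes it real-analytic on $\R^r$, so its values on the window determine it.
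\end{proof}

The term $a$ of~\eqref{eq:segment} is a \emph{layer line}, and the line $u=0$ is the \emph{meridian}. Two parts of $M_2$ matter most. The \emph{power spectrum} $P(u,dv)$ and the \emph{mirror spectrum} $Q(u,dv)$ are the first marginals of $\mathcal M_2(u,-u)$ and $\mathcal M_2(u,u)$. The latter correlates the two sides of the meridian. Where $\psi(2u)\ne0$, put $Q^\circ=\Re(Q/\psi(2u))$. Let $c_\ell(x)=T_{|\ell|}(2x-1)$, where $T_m$ is the Chebyshev polynomial, so that
\begin{equation}\label{eq:cheb}
(-1)^\ell c_\ell(x)=1-2\ell^2x+\tfrac23\ell^2(\ell^2-1)x^2+O(x^3).
\end{equation}

\begin{corollary}\label{cor:PQ}
With $R_a^2=u^2+w_a^2$ and $u\neq0$,
\[
P(u,\cdot)=\E\Big[\sec^2\tau\sum_a|G_a(R_a)|^2\,\delta_{v_a}\Big],\qquad
Q^\circ(u,\cdot)=\E\Big[\sec^2\tau\sum_a|G_a(R_a)|^2\,c_{\ell_a}\Big(\frac{w_a^2}{R_a^2}\Big)\delta_{v_a}\Big].
\]
If $0$ is the only point of $S$ of height zero, then $Q(u,\{0\})=\psi(2u)P(u,\{0\})$.
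\end{corollary}

\begin{proof}
By~\eqref{eq:polar} we have the classical tilt formula~\cite{dm,whak}
\begin{equation}\label{eq:phase}
F_a(u,w)\overline{F_a(-u,w)}=(-1)^{\ell_a}|G_a(R)|^2e^{2i\ell_a\Phi},\qquad (u,w)=(R\cos\Phi,R\sin\Phi).
\end{equation}
Take real parts and use $(-1)^\ell\cos2\ell\Phi=c_\ell(\sin^2\Phi)$.
\end{proof}

Since $w_a^2=v_a^2-Z_a^2$, the position $v$ inside a smeared layer line records the size of the tilt. Wherever only one line is present,
\begin{equation}\label{eq:ratio}
\frac{dQ^\circ}{dP}(u,v)=c_\ell\Big(\frac{v^2-Z^2}{u^2+v^2-Z^2}\Big).
\end{equation}
This ratio depends on neither the profile nor the pose law. It takes the place of the zero pattern in~\cite{sharonxu}.

\section{Identifiability with and without tilt}\label{sec:ident}

The results of this section are proved in Appendix~\ref{app:ident}.

\begin{theorem}[Ambiguities of untilted data]\label{thm:untilted}\leavevmode
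\begin{enumerate}
\item[(a)] Let $\Gamma,\Gamma'$ have irrational twists and parameters $(n,h,\omega)$, $(n',h',\omega')$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some filaments with groups $\Gamma$ and $\Gamma'$ have the same observation law under pose laws with $\tau\equiv0$.
\item[(ii)] The lattices have the same heights, and their Bessel orders at each height have the same parity.
\item[(iii)] We have $n'\equiv n\pmod 2$ and
\[
\omega'=\frac{A\omega+B}{C\omega+D},\qquad h'=\frac{h}{C\omega+D}
\]
for some integers $A,B,C,D$ with $AD-BC=\pm1$ and $nC$ even.
\end{enumerate}
The filaments in (i) can be taken smooth and nonnegative, with full spectra.
\item[(b)] For every filament with parameters $(n,h,\omega)$ and $n\ge3$, of any twist, there is a filament with parameters $(n-2,h,\omega)$ that has the same untilted observation laws.
\item[(c)] The pairs constructed in (a) and (b) have equal power spectra under every common tilt distribution.
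\end{enumerate}
\end{theorem}

\begin{remark}[Orders of vanishing]
By Lemma~\ref{lem:PW}, untilted data bound $|\ell|$ from above by the order of vanishing of the layer line at the meridian. If one assumes equality, as holds for typical profiles, then $|\ell|$ can be read off. Part~(b) shows that untilted data cannot in general confirm this assumption. The coefficient involved is also very small, since $|G_a(u)|\le C\|g_a\|\,|u/2|^{|\ell|}/|\ell|!$. None of our results assumes it is nonzero.
\end{remark}

\begin{theorem}[Any tilt suffices]\label{thm:anytilt}
Let $V$ have irrational twist and a pose law with $\mathbb P(\tau\ne0)>0$. If a filament $V'$, under any pose law, has the same observation law, then $V'$ is congruent to $V$. In particular, $\Gamma'=\Gamma$ up to hand.
\end{theorem}

\section{The moment order of helical symmetry detection}\label{sec:order}

Theorem~\ref{thm:anytilt} uses the whole law of the data. At high noise the relevant question is how many moments are needed~\cite{bandeira2023,sharonxu}.

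\begin{definition}
A pose law is \emph{regular} if $\pm\tan\tau$, with an independent fair sign, has a $C^\infty$ density $\mu$ on $\R$ with $\mu(0)>0$.

A filament is \emph{crossed} if $S$ lies in the union of two lines through the origin of $\R^2$, neither of which is the line $\ell=0$.

A filament is \emph{generic} if its twist is irrational, $S=\Lambda\cap\{|Z|<\Omega\}$ for some $\Omega\in(0,\infty]$, and no profile $G_a$ with $a\ne0$ is a constant multiple of a real function on $\R$.
\end{definition}

A crossed filament is a sum of two continuous helices. The last condition in the definition of generic excludes twofold axes perpendicular to the filament.

\begin{theorem}[Sharp moment orders]\label{thm:moments}
Let $V,V'$ be filaments with regular, possibly different, pose laws. In (a)--(c), assume that $V$ has irrational twist.
\begin{enumerate}
\item[(a)] If $M_2=M_2'$, then $\{(|\ell_a|,Z_a):a\in S\}=\{(|\ell_a|,Z_a):a\in S'\}$. If moreover $V$ is not crossed, then $\Gamma'=\Gamma$ up to hand.
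\item[(b)] If $M_2=M_2'$ and $M_4=M_4'$, then $\Gamma'=\Gamma$ up to hand. Conversely, let $V$ be crossed, and let $(\tau,p)$ and $(-\tau,p)$ have the same law. Then some filament whose group differs from $\Gamma$ by more than the hand has the same first three moments.
\item[(c)] If $V$ is generic, $M_2=M_2'$, and $M_3=M_3'$, then $V'$ is congruent to $V$. The first two moments do not suffice for this conclusion.
\item[(d)] For arbitrary twists, if both spectra are full, the laws of $x_0$ agree, and $M_2=M_2'$, then $\Gamma'=\Gamma$ up to hand.
\end{enumerate}
\end{theorem}

The first moment involves only $a=0$, so order two in (a) is minimal. Part~(d) covers rational twist, where infinitely many Bessel orders share each height.

The proof, in Appendix~\ref{app:order}, rests on the following lemma. It separates the smeared lines even when their heights are dense.

\begin{lemma}[Separation of smeared lines]\label{lem:edge}
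Let $\mathcal A\subset\R^r\setminus\{0\}$ be countable. Let $\beta_{\mathbf Z}$, $\mathbf Z\in\mathcal A$, be smooth even functions supported in a common compact interval, with $\sum_{\mathbf Z}\|\beta_{\mathbf Z}\|_{C^j}<\infty$ for every $j$. If
\[
\sum_{\mathbf Z\in\mathcal A}\int_0^\infty\beta_{\mathbf Z}(t)\,\delta_{\mathbf Z\sqrt{1+t^2}}\,dt=0,
\]
then every $\beta_{\mathbf Z}$ has zero Taylor series at $t=0$.
\end{lemma}

\section{Minimax sample complexity at small tilt}\label{sec:minimax}

Filaments lie nearly flat in a thin layer of ice, so the tilt is usually small. We now drop regularity and work at finite resolution.

Fix $L\ge1$ and $0<\delta<1$. Let $\mathcal V(L,\delta)$ consist of the filaments, of any twist, in which distinct points of $S$ have heights at least $\delta$ apart, $|G_0(0)|\ge\delta$, and
\[
|\ell_a|\le L,\qquad |Z_a|\le\delta^{-1},\qquad \|g_a\|\le\delta^{-1},\qquad \max_{|u|\le1/\delta}|G_a(u)|\ge\delta\qquad(a\in S).
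\]
Let $\mathcal P_\eps$ consist of all pose laws with
\[
|\sin\tau|\le\eps,\qquad \E\sin^2\tau\ge\eps^2/9 .
\]
The \emph{index list} of $V$ is the sequence of values $|\ell_a|$ at the positive heights, in increasing order of height. Its greatest common divisor is $n$, and dividing by $n$ gives the \emph{reduced list}. For an uncrossed filament of irrational twist, the index list and the heights determine $\Gamma$ up to hand, as in Theorem~\ref{thm:moments}(a).

Let $N_\eta$ be the least $N$ for which some estimator returns the index list with error probability at most $\eta$, uniformly over $\mathcal V(L,\delta)\times\mathcal P_\eps$. Define $N_\eta^{\rm red}$ in the same way for the reduced list.

\begin{theorem}[Two rates]\label{thm:minimax}
Let $L\ge3$, and let $\delta$ be smaller than an absolute constant. There is $\eps_0>0$ such that, for all $0<\eps\le\eps_0$, $\sigma\ge1$, and $0<\eta\le1/16$,
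\[
N_\eta^{\rm red}\asymp\frac{\sigma^4}{\eps^4}\log\frac1\eta,\qquad\qquad N_\eta\asymp\frac{\sigma^4}{\eps^8}\log\frac1\eta .
\]
The implied constants and $\eps_0$ depend only on $L,\delta,y_0$. The upper bounds use only empirical second moments, and the lower bounds hold for all estimators.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. It constructs the $\eps^{-8}$ obstruction at \emph{every} filament with $n\ge3$ that satisfies the inequalities involving $\delta$ strictly.

\section{Outlook}\label{sec:outlook}

Averaged power spectra are the customary tool for helical indexing, and tilt is usually treated as a nuisance that blurs them. Our results suggest averaging the mirror spectrum as well and fitting~\eqref{eq:ratio} across the width of each layer line. They also suggest that a modest deliberate tilt can replace a large number of segments.

The results have limits. The model omits bending, variable twist, errors in the in-plane direction of the axis, and the contrast transfer function. Theorem~\ref{thm:moments} concerns population moments and gives no rate. The constants in Theorem~\ref{thm:minimax} are not optimized, and we make no claim about the running time of its estimator. Without a bandlimit, we do not know whether a bounded number of moments suffices for every nonzero tilt distribution.

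\appendix

\section{Proofs for Section~\ref{sec:ident}}\label{app:ident}

The characteristic functional of Gaussian noise never vanishes, so the law of $Y$ determines the law of $X$.

\subsection{Proof of Theorem~\ref{thm:untilted}}

\emph{(i)$\Rightarrow$(ii).} For $\tau\equiv0$,
\[
P(u,\cdot)=\sum_a|G_a(u)|^2\delta_{Z_a},\qquad Q(u,\cdot)=\psi(2u)\sum_a(-1)^{\ell_a}|G_a(u)|^2\delta_{Z_a}.
\]
The heights are distinct, the profiles have isolated zeros, and $\Re\psi(2u)>0$ for small $u$. So the data determine the heights of $S$ and the parity at each of them. These heights generate $\mathcal Z$, and parity is a homomorphism.

\emph{(ii)$\Leftrightarrow$(iii).} By~\eqref{eq:lattice}, $\mathcal Z$ has the basis $e_1=2\pi/h$, $e_2=-2\pi\omega/h$, with $\ell(e_1)=0$ and $\ell(e_2)=n$. We have $\mathcal Z'=\mathcal Z$ exactly when $e_1'=De_1-Ce_2$ and $e_2'=-Be_1+Ae_2$ for integers with $AD-BC=\pm1$. These are the formulas for $h'$ and $\omega'$. The parities agree exactly when $nC$ is even and $n'\equiv nA\pmod2$. If $nC$ is even, then $nA\equiv n$, since either $n$ is even, or $C$ is even and hence $A$ is odd.

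\emph{(ii)$\Rightarrow$(i).} Let $K$ be the Fourier transform of a nonzero, nonnegative, smooth even function supported in $[-\frac12,\frac12]$. At each height $Z>0$, give both filaments the profile
\[
\lambda_Z\,u^{\max(|\ell(Z)|,|\ell'(Z)|)}K(u),\qquad\lambda_Z>0,
\]
and define the profiles at negative heights so that the filaments are real. By Lemma~\ref{lem:PW}, this is admissible for both Bessel orders, with support in $r\le\frac12$. The terms are smooth because $K$ decays rapidly. Let $\lambda_Z$ decrease fast enough for the series to converge with all derivatives and with the exponential weight. Then add a common smooth nonnegative axisymmetric term that is large on $r\le\frac12$.

At $\tau=0$, formula~\eqref{eq:segment} involves the filament only through its heights, its profiles, and a uniformly random character of $\Lambda\cong\mathcal Z\cong\Lambda'$. So the two laws agree.

\emph{(b) and (c).} Apply the lattice isomorphism $(nj,Z)\mapsto((n-2)j,Z)$ and keep every profile. The parity of $\ell$ is unchanged and $|\ell|$ does not increase. Lemma~\ref{lem:PW} therefore gives a filament with the same norms $\|g_a\|$, and the untilted laws agree as above. Finally, by Corollary~\ref{cor:PQ}, the power spectrum depends only on the heights, the profiles, and the tilt distribution. \qed

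\subsection{Proof of Theorem~\ref{thm:anytilt}}

The possible segments of $V'$ form a compact subset of $L^2(\cW)$ that carries the common law. Hence some segment of $V$ with $\tau\ne0$ is also a segment of $V'$. By analyticity, their expansions~\eqref{eq:segment} agree for all $y\in\R$, and so they agree frequency by frequency.

No $F_a(\cdot,w_a)$ vanishes identically, and the frequencies $v_a$ generate a group of rank two. So $V'$ also has irrational twist, and there is a bijection $a\mapsto a'$ of the spectra with $v_a=v'_{a'}$. Screw motions multiply $F_a$ by $\chi_a$, and inversion through the origin conjugates it. After replacing both filaments by congruent copies, we may therefore assume
\[
e^{-iux_0}\sec\tau\,F_a(u,w_a)=e^{-iux_0'}\sec\tau'\,F'_{a'}(u,w'_{a'})\qquad\text{for all }u\text{ and }a.
\]
Divide each side by its value at $-u$. The case $a=0$ gives $x_0=x_0'$. For $a\ne0$, the factor $H_a$ in~\eqref{eq:polar} cancels, and we get
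\begin{equation}\label{eq:blaschke}
\Big(\frac{iw_a+u}{iw_a-u}\Big)^{\ell_a}=\Big(\frac{iw'_{a'}+u}{iw'_{a'}-u}\Big)^{\ell_{a'}} .
\end{equation}
Choose $a$ with $\ell_a\ne0$. Then $w_a\neq0$, and comparing zeros and poles gives $w'_{a'}=\pm w_a$. Since $w=v\sin\tau$, we have $\tau'=\pm\tau$. Reflecting $V'$ in the coordinate $x_2$ if necessary, we may assume $\tau'=\tau$.

For every $a\ne0$ we now have $Z_{a'}=Z_a$ and $w'_{a'}=w_a\ne0$, so~\eqref{eq:blaschke} gives $\ell_{a'}=\ell_a$. Then $H_a'=H_a$ on a half-line, and hence everywhere, for all $a$. Thus $V'=V$. \qed

\section{Proofs for Section~\ref{sec:order}}\label{app:order}

\subsection{Proof of Lemma~\ref{lem:edge}}

Each term is carried by an open ray from the origin, and distinct rays are disjoint. We may thus restrict to one ray and assume $r=1$ and $Z>0$.

Write $\beta_Z(t)=\tilde\beta_Z(t^2)$. Iterating $(\partial\tilde\beta_Z)(t^2)=\frac12\int_0^1(\partial^2\beta_Z)(\lambda t)\,d\lambda$ shows that $\tilde\beta_Z$ is smooth on $[0,\infty)$, with $\|\tilde\beta_Z\|_{C^j}\le C_j\|\beta_Z\|_{C^{2j}}$. In the coordinate $x=\log v$, the hypothesis reads
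\begin{equation}\label{eq:edge}
\sum_Z(x-\log Z)_+^{-1/2}\,b_Z(x-\log Z)=0,\qquad b_Z(x)=\tilde\beta_Z(e^{2x}-1)\,e^{2x}\sqrt{\frac{x}{e^{2x}-1}} .
\end{equation}
The functions $b_Z$ are smooth and compactly supported on $[0,\infty)$, and their $C^j$ norms are summable. It suffices to show that all their derivatives vanish at $0$.

Let $j\ge0$, and suppose that all derivatives of order below $j$ vanish at $0$, for every $Z$. Then the $j$-th distributional derivative of $x_+^{-1/2}b_Z(x)$ is $x_+^{-1/2}e_Z(x)$. By the Leibniz rule and Taylor's theorem, $e_Z$ is continuous on $[0,\infty)$, $|e_Z|\le C_j\|b_Z\|_{C^j}$, and $e_Z(0)$ is a nonzero multiple of $\partial^jb_Z(0)$.

Fix $Z_*$. Differentiate~\eqref{eq:edge} $j$ times, integrate over $[\log Z_*,\log Z_*+\lambda]$, and divide by $2\sqrt\lambda$. The term $Z$ is bounded by $\sup|e_Z|$, because the integral of $x_+^{-1/2}$ over any interval of length $\lambda$ is at most $2\sqrt\lambda$. As $\lambda\to0$, this term tends to $e_{Z_*}(0)$ if $Z=Z_*$, and to $0$ otherwise. Dominated convergence gives $e_{Z_*}(0)=0$, which completes the induction. \qed

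\subsection{Proof of Theorem~\ref{thm:moments}}

\emph{Step 1 (Taylor series in the tilt).} By~\eqref{eq:polar}, $F_a(-u,w)=(-1)^{\ell_a}F_a(u,-w)$. In a product with $\sum a_i=0$, changing the sign of $\mathbf u$ is therefore the same as changing the sign of the tilt. Divide $\mathcal M_r(\mathbf u)$ by $\psi(\sum u_i)$, take the real part to remove $p$, and average over $\pm\mathbf u$. Away from the origin, the result has the form in Lemma~\ref{lem:edge}, with
\begin{equation}\label{eq:beta}
\beta_{\mathbf Z}(\mathbf u;t)=\mu(t)(1+t^2)^{r/2}\sum_{\substack{a_1+\dots+a_r=0\\ Z_{a_i}=Z_i}}\ \sum_\pm\ \Re\prod_iF_{a_i}(u_i,\pm Z_it).
\end{equation}
The $C^j$ norms are summable because $|\partial_t^jF_a(u,Z_at)|\le C|Z_a|^j\|g_a\|$. Applying the lemma to the difference of the two models gives:
\begin{quote}
$(\ast)$ If $M_r=M_r'$, and either $\sum u_i=0$ or $\psi=\psi'$, then $\beta_{\mathbf Z}(\mathbf u;\cdot)$ and $\beta'_{\mathbf Z}(\mathbf u;\cdot)$ have the same Taylor series at $0$ for every $\mathbf Z\ne0$.
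\end{quote}
The zeros of $\psi$ are isolated, so those values of $\mathbf u$ are covered by continuity.

\emph{Step 2 (heights and lateral shifts).} Assume $M_2=M_2'$. Taking $\mathbf u=(u,-u)$ and $t=0$ in $(\ast)$ gives
\[
\mu(0)\sum_{Z_a=Z}|G_a(u)|^2=\mu'(0)\sum_{Z_a=Z}|G'_a(u)|^2\qquad(Z\ne0).
\]
So $S$ and $S'$ have the same heights. If $V$ has irrational twist, these generate a group of rank two, and $V'$ has irrational twist as well. The last assertion of Corollary~\ref{cor:PQ} and $G_0(0)\ne0$ then give $\psi=\psi'$ near $0$, and hence everywhere by analyticity. In part~(d), $\psi=\psi'$ is assumed.

\emph{Step 3 (unsigned orders).} Fix a height $Z\ne0$, and define real-analytic functions of $(u,w)=(R\cos\Phi,R\sin\Phi)$ by
\[
I_Z=\sum_{Z_a=Z}|G_a(R)|^2,\qquad J_Z=\sum_{Z_a=Z}(-1)^{\ell_a}|G_a(R)|^2\cos2\ell_a\Phi .
\]
By~\eqref{eq:phase}, the values of $\beta_{(Z,-Z)}$ at $(u,-u)$ and $(u,u)$ are $I_Z(u,Zt)$ and $J_Z(u,Zt)$, multiplied by $2\mu(t)(1+t^2)$. Since $\mu(0)\mu'(0)>0$, statement $(\ast)$ shows that $J_ZI_Z'-J_Z'I_Z$ vanishes to infinite order along $w=0$. It therefore vanishes identically. The functions $I_Z,I_Z'$ are radial and nonzero. Comparing Fourier coefficients in $\Phi$ shows that the same values of $|\ell|$ occur at height $Z$ in $S$ and in $S'$.

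\emph{Step 4 (parts (a) and (d)).} In (a), the homomorphisms $\ell,\ell':\mathcal Z\to\Z$ satisfy $(\ell-\ell')(\ell+\ell')=0$ on $S$. Suppose $\ell'\ne\pm\ell$. Then $S$ lies in the two lines spanned by $\ker(\ell-\ell')$ and $\ker(\ell+\ell')$. If one of these were the line $\ell=0$, then $\ell'$ would be a multiple of $\ell$, the two lines would coincide, and $S$ would have rank one. So $V$ is crossed.

In (d), every point of $\Lambda$ of nonzero height lies in $\Lambda'\cup\bar\Lambda'$, and such points generate $\Lambda$. Suppose that $\Lambda$ lies in neither lattice. Choose $a\in\Lambda\setminus\Lambda'$ and $b\in\Lambda\setminus\bar\Lambda'$ of positive height. Then $a\in\bar\Lambda'$ and $b\in\Lambda'$, so $a+b$ lies in neither, a contradiction. Exchanging the two filaments and comparing covolumes gives $\Lambda'\in\{\Lambda,\bar\Lambda\}$.

\emph{Step 5 (part (b)).} From now on, identify $S$ and $S'$ through their heights. Take nonzero $a,b\in S$ and $u>0$ with $G_a(u)G_b(u)\ne0$. Put $\mathbf Z=(Z_a,-Z_a,Z_b,-Z_b)$ and $\Phi_a=\arctan(Z_at/u)$. Only one tuple contributes to~\eqref{eq:beta}, and~\eqref{eq:phase} gives
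\[
(-1)^{\ell_a+\ell_b}\,\frac{\beta_{\mathbf Z}(u,u,u,u;t)}{\beta_{\mathbf Z}(u,-u,u,-u;t)}=\cos(2\ell_a\Phi_a+2\ell_b\Phi_b)=1-\frac{2(\ell_aZ_a+\ell_bZ_b)^2}{u^2}\,t^2+O(t^4).
\]
By $(\ast)$ and Step~3, $\ell_a\ell_b=\ell'_a\ell'_b$ for all $a,b$. Hence $\ell'=\pm\ell$.

Now let $V$ be crossed. Then $\Lambda=\Z a\oplus\Z b$ with $S\subset\Z a\cup\Z b$ and $\ell_a\ell_b\ne0$. Define $V'$ by changing the sign of the Bessel orders on $\Z b$ and keeping all profiles. The vectors $a$ and $(-\ell_b,Z_b)$ are linearly independent because $Z_a/Z_b$ is irrational. So $V'$ is a filament, and $\ell'\ne\pm\ell$. A zero-sum tuple of length at most three lies entirely in $\Z a$ or entirely in $\Z b$. In the first case its term in~\eqref{eq:measure} is unchanged. In the second, the change amounts to $\tau\mapsto-\tau$. Thus the first three moments agree.

\emph{Step 6 (part (c)).} The heights of a generic filament are dense in an interval, so it is not crossed, and $\ell'=\pm\ell$ by (a). At $t=0$, statement $(\ast)$ says that
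\begin{equation}\label{eq:zero}
\mu(0)\Re(G_{a_1}\otimes\dots\otimes G_{a_r})=\mu'(0)\Re(G'_{a_1}\otimes\dots\otimes G'_{a_r}),\qquad r=2,3,
\end{equation}
for all zero-sum tuples other than $(0,\dots,0)$.

Put $\lambda=\sqrt{\mu(0)/\mu'(0)}$. For $r=2$, equation~\eqref{eq:zero} says that the plane curves $\lambda G_a$ and $G_a'$ have the same inner products. They therefore differ by an orthogonal map:
\[
G_a'=\lambda\zeta_aG_a^{(p_a)},\qquad|\zeta_a|=1,\quad p_a=\pm1\qquad(a\ne0).
\]
Since $G_a$ and $\overline{G_a}$ are linearly independent, $\zeta_a$ and $p_a$ are unique. Both filaments are real, so $p_{-a}=p_a$ and $\zeta_{-a}=\bar\zeta_a$.

Let $a_1+a_2+a_3=0$ with all $a_i\in S\setminus\{0\}$. The eight tensors $G_{a_1}^{(\pm1)}\otimes G_{a_2}^{(\pm1)}\otimes G_{a_3}^{(\pm1)}$ are linearly independent. So~\eqref{eq:zero} forces $p_{a_1}=p_{a_2}=p_{a_3}$ and $\lambda\zeta_{a_1}\zeta_{a_2}\zeta_{a_3}=1$. In particular, $\lambda=1$.

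The sum of two points of $S$ with heights of opposite signs lies in $S$. Hence all $p_a$ are equal. Merging such pairs repeatedly shows that $\prod\zeta_{a_i}=1$ for every zero-sum sequence in $S\setminus\{0\}$. Thus $\zeta$ extends to a character of $\Lambda$, and $\zeta_a=\chi_a(\alpha,s)$ for some screw motion. The tuple $(a,-a,0)$ gives $G_0'=G_0$.

Inversion conjugates all profiles, and reflection in $x_2$ keeps them while changing the sign of $\ell$. So $V'$ is congruent to $V$.

Finally, multiplying the $g_a$, $a\neq0$, by arbitrary phases with $\zeta_{-a}=\bar\zeta_a$ leaves $M_1$ and $M_2$ unchanged. This is an infinite-dimensional family, whereas the congruent copies of $V$ form a two-dimensional one. \qed

\section{Proofs for Section~\ref{sec:minimax}}\label{app:minimax}

Constants depend only on $L,\delta,y_0$, and $\eps$ is small. Let $\mathcal H$ be the dual of the Sobolev space $H_0^2(\cW)$. The embedding $L^2(\cW)\to\mathcal H$ is Hilbert--Schmidt, so white noise is a Gaussian element of $\mathcal H$.

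\subsection{Separation of second moments}

\begin{proposition}\label{prop:margin}
For two models in $\mathcal V(L,\delta)\times\mathcal P_\eps$, the distance $\|M_2-M_2'\|_{\mathcal H\otimes\mathcal H}$ is at least $c\eps^2$ if the reduced lists differ, and at least $c\eps^4$ if the index lists differ.
\end{proposition}

\begin{proof}
Put $\cE=\|M_2-M_2'\|+\eps^6$. We may assume $\cE\le c_1\eps^2$ for a small constant $c_1$, since otherwise both bounds hold.

\emph{Step 1 (smooth test functions).} We claim that, for a constant $K$, all $|u|\le1$, and all smooth $f$,
\begin{equation}\label{eq:test}
\Big|\int f\,d(P-P')(u,\cdot)\Big|+\Big|\int f\,d(Q-Q')(u,\cdot)\Big|\le C\|f\|_{C^K}\,\cE .
\end{equation}
All four measures have bounded total variation and are carried by $|v|\le2/\delta$. Choose a smooth bump $k$ supported in $|y|<y_0/4$ whose Fourier transform $\hat k$ has no zero on that interval. Pair $M_2$ with the functions $e^{\pm iux}k(y-y_1)$, cut off smoothly outside $|x|\le\frac32$. This bounds the left side of~\eqref{eq:test} by $C\cE$ when $f(v)=e^{ivy_1}|\hat k(v)|^2$ and $|y_1|\le y_0/2$.

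For general $f$, take the heights of both filaments as nodes, each three times. There are at most $K$ nodes. Fix $\gamma>0$ with $K\gamma\le y_0/2$ and $2\gamma/\delta\le1$, and interpolate $f/|\hat k|^2$ at the nodes by a polynomial in $\sin\gamma v$. Divided differences are bounded by derivatives, so its coefficients are $O(\|f\|_{C^K})$ even if nodes collide. Every point of the supports is within $C\eps^2$ of a triple node, so the remainder there is $O(\|f\|_{C^K}\eps^6)$. This proves~\eqref{eq:test}.

\emph{Step 2 (lateral shifts).} Choose $u_0\le\frac14$ so that $|G_0|\ge\delta/2$ on $[0,4u_0]$ throughout the class. On this interval $|\psi(2u)|\ge\frac12$. Apply~\eqref{eq:test} with $f$ localized at $v=0$. Corollary~\ref{cor:PQ} gives $|\psi(2u)-\psi'(2u)|\le C\cE$. Hence~\eqref{eq:test} also holds with $Q^\circ$ in place of $Q$, for real $f$ and $0<u\le4u_0$.

\emph{Step 3 (matching the lines).} Fix $a=(\ell,Z)\in S$ with $Z>0$. The profiles in the class form a normal family of entire functions, and none of its limits is zero. So there are $u_1\in[u_0,2u_0]$ and $u_2\in[3u_0,4u_0]$ with $|G_a(u_i)|\ge c$. Below, $u$ is one of these two points.

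Let $\rho<\delta/8$ be a small constant, fixed before $\eps_0$. On $|v-Z|\le2\rho$, the measure $P(u,\cdot)$ is the law of $Z\sec\tau$ multiplied by the smooth weight
\[
\kappa(v)=\frac{v^2}{Z^2}\,\Big|G_a\Big(\sqrt{u^2+v^2-Z^2}\Big)\Big|^2\ge c .
\]
By~\eqref{eq:test} with a narrow bump at $Z$, the filament $V'$ has a line $(\ell',Z')$ with $|Z'-Z|\le\rho/2$. No other line of either filament meets $|v-Z|\le2\rho$. Exchanging the two models shows that this matching is an order-preserving bijection.

Let $q,q'$ be the ratios~\eqref{eq:ratio} of the two matched lines, as functions of $v$. For $f$ supported in $|v-Z|\le2\rho$,
\[
\int f\,(q-q')\,dP=\int f\,d(Q^\circ-Q^{\circ\prime})+\int fq'\,d(P'-P)=O(\|f\|_{C^K}\cE).
\]
Take $f=1/\kappa$ and $f=(v^2-Z^2)/\kappa$, multiplied by a cutoff equal to one on $|v-Z|\le\rho$. With $x=Z^2\tan^2\tau$ and $\Delta=Z^2-Z'^2$, we obtain
\begin{equation}\label{eq:Psi}
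\E\Psi_u=O(\cE),\quad\E[x\Psi_u]=O(\cE),\qquad\text{where}\quad\Psi_u=c_\ell\Big(\frac{x}{u^2+x}\Big)-c_{\ell'}\Big(\frac{x+\Delta}{u^2+x+\Delta}\Big).
\end{equation}
Both expectations are under the first pose law. Moreover, $0\le x\le C\eps^2$ and $\E x\ge c\eps^2$.

\emph{Step 4 (expansion).} Both arguments in $\Psi_u$ are $O(\rho)$. Since $c_\ell(0)=(-1)^\ell$, the orders $\ell$ and $\ell'$ have the same parity. If $\ell'=0\ne\ell$, then~\eqref{eq:cheb} gives $|\E\Psi_u|\ge c\eps^2$, which is impossible for small $c_1$. By symmetry, $\ell=0$ if and only if $\ell'=0$.

Suppose that both are nonzero. The derivative of $c_{\ell'}$ is bounded away from zero near $0$, so~\eqref{eq:Psi} gives $|\Delta|\le C\eps^2$. Put $U=\ell^2x$ and $U'=\ell'^2(x+\Delta)$. By~\eqref{eq:cheb},
\[
(-1)^\ell\Psi_u=-\frac{2(U-U')}{u^2}+\frac{2}{3u^4}\Big[\Big(1+\frac2{\ell^2}\Big)U^2-\Big(1+\frac2{\ell'^2}\Big)U'^2\Big]+O(\eps^6).
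\]
Using~\eqref{eq:Psi} at $u_1$ and $u_2$ separates the two powers of $u$. Hence
\begin{equation}\label{eq:three}
\E[U-U'],\qquad\E[x(U-U')],\qquad\Big(1+\frac2{\ell^2}\Big)\E U^2-\Big(1+\frac2{\ell'^2}\Big)\E U'^2\qquad\text{are all }O(\cE).
\end{equation}

\emph{Step 5 (the reduced list).} Let $m=\E\tan^2\tau$ and $m'=\E\tan^2\tau'$; both are of order $\eps^2$. By~\eqref{eq:test}, the averages of $v^2-Z'^2$ over the matched lines under $P$ and $P'$ agree up to $O(\cE)$. On each line this function is $O(\eps^2)$, and the weight is constant up to a factor $1+O(\eps^2)$. Therefore $\E x+\Delta=Z'^2m'+O(\cE+\eps^4)$. With the first bound in~\eqref{eq:three} and $Z'^2=Z^2+O(\eps^2)$, this gives
\[
\frac{\ell^2}{\ell'^2}=\frac{m'}{m}+O(c_1+\eps^2).
\]
The left side ranges over a fixed finite set, and $m'/m$ does not depend on the line. For small $c_1$ and $\eps$, the ratio is thus the same on all lines, and the reduced lists agree.

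\emph{Step 6 (the index list).} The variable $U-U'$ is a linear combination of $x$ and $1$ with bounded coefficients. The first two bounds in~\eqref{eq:three} therefore give $\E(U-U')^2=O(\cE)$. By Cauchy--Schwarz, $|\E U^2-\E U'^2|\le C\eps^2\sqrt\cE$. The third bound now yields
\[
\Big|\frac1{\ell^2}-\frac1{\ell'^2}\Big|\,\E U^2\le C\big(\cE+\eps^2\sqrt\cE\big).
\]
Since $\E U^2\ge c\eps^4$, the inequality $|\ell|\ne|\ell'|$ forces $\cE\ge c\eps^4$. For small $\eps$, the term $\eps^6$ in $\cE$ is negligible.
\end{proof}

\subsection{Upper bounds in Theorem~\ref{thm:minimax}}

From $N_0$ observations, form $\widehat M_2=N_0^{-1}\sum_jY_j\otimes Y_j-\sigma^2\E[W\otimes W]$. It is unbiased, and
\[
\E\|\widehat M_2-M_2\|^2\le\E\|Y\|_{\mathcal H}^4/N_0\le C\sigma^4/N_0 .
\]
There are finitely many lists. Return the one whose set of second moments is nearest to $\widehat M_2$. By Proposition~\ref{prop:margin} and Markov's inequality, the answer is correct with probability at least $3/4$ once $N_0\ge C\sigma^4\eps^{-8}$. For the reduced list, $N_0\ge C\sigma^4\eps^{-4}$ suffices. As in~\cite{sharonxu}, a majority vote over $C\log(1/\eta)$ independent blocks lowers the error probability to $\eta$. \qed

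\subsection{Lower bounds in Theorem~\ref{thm:minimax}}

\emph{Step 1 (a divergence bound).} We use the moment expansion of~\cite{bnr}; see also~\cite[Appendix~A]{sharonxu}. Let $X,X'$ be bounded in $L^2(\cW)$ with a common mean, and subtract that mean. The likelihood ratio of $Y$ with respect to pure noise is
\[
\mathcal L=\E_X\exp\big(\langle Y,X\rangle/\sigma^2-\|X\|^2/2\sigma^2\big).
\]
For $\sigma\ge1$, Jensen's inequality gives $\mathcal L,\mathcal L'\ge c$. Gaussian integration then gives
\begin{equation}\label{eq:KL}
\mathrm{KL}\le\chi^2\le C\,\E_{\rm noise}(\mathcal L-\mathcal L')^2=C\sum_{r\ge2}\frac{\|\E X^{\otimes r}-\E X'^{\otimes r}\|_{L^2}^2}{r!\,\sigma^{2r}} .
\end{equation}

In both constructions below, $x_0=0$, $p=1$, and the tilts are $\pm\tau_0$ and $\pm\tau_0'$ with a fair sign. The lattices are isomorphic, and we couple their random characters through the isomorphism. Write $X=X_e\pm X_o$ for the parts even and odd in the sign of the tilt. Then $X_o,X_o'=O(\eps)$ in $L^2(\cW)$. Suppose that the means agree and that
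\begin{equation}\label{eq:coupling}
\|X_e-X_e'\|\le C\eps^k,\qquad\|X_o-X_o'\|\le C\eps^{k-1}.
\end{equation}
Only terms with an even number of factors $X_o$ survive in $\E X^{\otimes r}$. So the $r$-th moments differ by at most $C^r\eps^k$, and~\eqref{eq:KL} gives $\mathrm{KL}\le C\eps^{2k}/\sigma^4$. By the Bretagnolle--Huber inequality, every test between the two models errs under one of them with probability at least $\frac14e^{-N\,\mathrm{KL}}$. For $\eta\le1/16$, this forces $N\ge c\,\sigma^4\eps^{-2k}\log(1/\eta)$.

\emph{Step 2 (the reduced list, $k=2$).} Take the positive heights $1,\sqrt2,1+\sqrt2$ with profiles $u^3K,u^2K,u^3K$, and put $G_0=K$, with $K$ as in Appendix~\ref{app:ident}. By Lemma~\ref{lem:PW}, each of the assignments of Bessel orders
\[
(1,0,1),\qquad(1,2,3),\qquad(3,0,3)
\]
gives a filament. For $L\ge3$ and small $\delta$, all three lie in $\mathcal V(L,\delta)$ and satisfy the inequalities involving $\delta$ strictly. The first two have different reduced lists and the same untilted segments. Give both the tilt $\sin\tau_0=\eps$. Their means agree, and segments depend smoothly on the tilt, so~\eqref{eq:coupling} holds with $k=2$.

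\emph{Step 3 (the index list, $k=4$).} Let $V\in\mathcal V(L,\delta)$ have $n\ge3$ and satisfy the inequalities involving $\delta$ strictly. The third filament above is an example. Put
\[
\nu=\frac n{n-2}\le3,\qquad\sin\tau_0=\frac\eps\nu,\qquad\sin\tau_0'=\eps .
\]
Both pose laws lie in $\mathcal P_\eps$. Map $a=(\ell,Z)$ to $(\ell',Z')=(\ell/\nu,\,Z\cos\tau_0'/\cos\tau_0)$. Then the frequencies $v_a$ agree exactly, and $w'=\nu w$, where $w=Z\tan\tau_0$.

For $\ell>0$, the difference $\ell-\ell'$ is even and at least $2$. So we can define an entire function $H_a'$ by
\[
\sec\tau_0'\;H_a'(u^2+w'^2)=\sec\tau_0\;H_a(u^2+w^2)\;u^{\ell-\ell'-2}\Big(u^2+\frac{\ell(1-\nu)}2w^2\Big).
\]
For $\ell=0$, omit the polynomial factor. For $\ell<0$, use that $V'$ is real. The new profiles satisfy Lemma~\ref{lem:PW}. As $\eps\to0$ they converge to $G_a$ locally uniformly, and their norms converge. So $V'\in\mathcal V(L,\delta)$ for small $\eps$, and its rotational order is $n-2$.

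The lines with $\ell=0$, and hence the means, agree exactly. For $\ell>0$, by~\eqref{eq:polar}, the two layer lines differ by $\sec\tau_0\,H_a(u^2+w^2)$ times
\[
(u\pm i\nu w)^{\ell'}u^{\ell-\ell'-2}\Big(u^2+\frac{\ell(1-\nu)}2w^2\Big)-(u\pm iw)^\ell .
\]
The terms of order $0$, $1$, and $2$ in $w$ cancel, because
\[
\nu\ell'=\ell,\qquad\frac{\ell(1-\nu)}2-\nu^2\binom{\ell'}2=-\binom\ell2 .
\]
The remainder is a combination of the terms $(\pm w)^ju^{\ell-j}$ with $3\le j\le\ell$. The functions $u^{\ell-j}H_a(u^2+w^2)$ are bounded in $L^2(du)$. Thus the odd parts differ by $O(\eps^3)$ and the even parts by $O(\eps^4)$. This is~\eqref{eq:coupling} with $k=4$. \qed

\end{document}
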